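# The Computational Limits of Partial Label Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning a softmax regression classifier with $m$ labels when each example shows $k$ candidate labels, one of them true. Suppose that no wrong label appears with probability above $\gamma<1$. The true classifier is then identifiable, and many loss functions have been proposed for finding it. We determine the smallest error that any quasi-polynomial-time method can guarantee, for inverse-polynomial margin and assuming subexponential hardness of Learning with Errors. For polylogarithmic $k$ this error is zero. For superpolylogarithmic $k$ there are two sharp thresholds. Writing $\gamma=(k-1+\lambda)/(m-1+\lambda)$, the best error is zero for $\gamma<k/(m+k-1)$ and is $\lambda$ for $k/(m+k-1)<\gamma<k/m$. For $\gamma>k/m$, no efficient method does substantially better than guessing. The lower bounds hold for every loss function, optimizer and architecture.

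**Keywords:** partial label learning, disjunctive supervision, computational–statistical gaps

## 1 Introduction

In *Partial Label Learning* (PLL), each training input comes with a set of candidates consisting of its true label and some distractors. The standard condition for learnability bounds the *ambiguity degree*: at every input, each wrong label is a candidate with probability at most $\gamma<1$ (Cour et al., 2011). Under this condition, polynomially many examples determine a linear classifier (Liu and Dietterich, 2014).

Finding that classifier is another matter, and much of the literature is a search for a suitable loss function. Zombori et al. (2023) prove that, for softmax regression trained on one example, the negative log likelihood commits to whichever candidate the initialization favours. They derive the Libra loss to remove this bias. Their aim is to learn with assumptions on the target function only, and none on the process that generates the distractors. Behind this line of work lies a basic question: *for which ambiguity degrees can any efficient method succeed, and what error can it reach?*

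We answer this question for softmax regression, up to the difference between polynomial and quasi-polynomial time. Let there be $m$ labels and $k$ candidates per example. Counting distractors gives $\gamma\ge (k-1)/(m-1)$, so there is a unique $\lambda\ge0$ with

$$\gamma=\frac{k-1+\lambda}{m-1+\lambda}. \tag{1}$$

We call $\lambda$ the *excess ambiguity*, and we set $\lambda_*=1-k(k-1)/(m-1)$. Table 1 gives the answer.

| Ambiguity degree | Excess ambiguity | Best efficient error |
|---|---|---|
| $\gamma<\frac{k}{m+k-1}$ | $\lambda<\lambda_*$ | $0$ |
| $\frac{k}{m+k-1}<\gamma<\frac km$ | $\lambda_*<\lambda<1$ | $\lambda$ |
| $\gamma>\frac km$ | $\lambda>1$ | $1$ |

*Table 1: The best error in quasi-polynomial time, up to an arbitrarily small constant, as $m\to\infty$. Here $k$ is superpolylogarithmic in $m$, and $\lambda$ stays a constant distance from the thresholds. With unlimited computation, every entry would be zero.*

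**Example 1 (Complementary labels).** Let $k=m-1$, so that the annotator names one wrong label. If each wrong label is named with probability exactly $1/(m-1)$, unbiased risk estimators apply (Ishida et al., 2019). If we only know that each is named with probability at least $1/(m-\frac12)$, then $\lambda=\frac12$ and the best efficient error is $\frac12$. If the known bound is $1/(m+1)$, no efficient learner can guarantee accuracy $m^{-0.99}$.

**Example 2 (Short candidate lists).** Let $k=\lfloor m^{1/3}\rfloor$. Then $\lambda_*\to1$ and the middle regime disappears. The best efficient error jumps from $0$ to $1$ as $\lambda$ passes $1$, although $\gamma\to0$ on both sides.

**Contributions.**

- We give one algorithm that attains the errors in Table 1 for arbitrary input distributions and instance-dependent distractors. For polylogarithmic $k$, it reaches arbitrarily small error at every fixed $\gamma<1$ (Theorem 5).
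- We prove matching lower bounds for all efficient learners, whatever form their classifier takes (Theorem 8).
- We show that even the weaker goal of *Disjunctive Supervision* (DS), predicting any one of the candidates, is hard just above $\gamma=k/m$ (Corollary 9).

**Organization.** Section 2 discusses related work and Section 3 defines the problem. Section 4 presents the results and the ideas behind them. Section 5 concludes. The proofs of the theorems are in the Appendix.

## 2 Related work

**Partial Label Learning.** Cour et al. (2011) introduced the ambiguity degree. Liu and Dietterich (2014) and Cabannes et al. (2020) give statistical guarantees, without an efficient distribution-free learner for linear classifiers. Risk-consistent losses (Feng et al., 2020; Ishida et al., 2019) and the efficient reduction of Fotakis et al. (2021) assume specific ways of generating the candidate sets.

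**Hardness of learning from weak labels.** The closest result is due to Diakonikolas, Iakovidis, Kane and Zarifis (2025, Appendix E). They prove a statistical query lower bound for partial labels with Gaussian inputs, $k=m-1$ and target error $1/(2m)$. Their ambiguity degree therefore tends to $1$. Diakonikolas, Ma, Ren and Tzamos (2025) prove statistical query bounds for multiclass label noise. Our bounds are conditional and use non-Gaussian features. In return, they apply to all algorithms, allow $\gamma\to0$, and match an upper bound.

**Lattice reductions.** We lift Learning with Errors (LWE) samples to Gaussian vectors as in Gupte et al. (2022), who build on Bruna et al. (2021). The use of quadratic features follows Klivans and Sherstov (2009) and Tiegel (2024). Rejection sampling to hide a thin class inside a dominant one appears in the Massart noise lower bound of Diakonikolas et al. (2022). Our additions are a fresh random planar lattice for each example, and distractor patterns that cancel on average over this lattice.

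**Algorithmic tools.** Our learner combines the iteration used for multicalibration (Hébert-Johnson et al., 2018) with rational approximations of the sign function (Newman, 1964; Beigel et al., 1995). Klivans and Servedio (2008) and Beygelzimer et al. (2019) use such approximations for learning with a margin. Their bounds are exponential in the number of halfspaces or classes, or in a power of the inverse margin. Below $\gamma=k/m$, we need to compare only two labels at a time.

## 3 Preliminaries and Problem Statement

The labels are $0,\dots,m-1$, and $2\le k\le m-1$.

**Definition 3 (Instance).** An *instance* with margin $\rho\in(0,1]$ and ambiguity degree $\gamma<1$ is a distribution on pairs $(x,S)$, where $x$ lies in the unit ball of $\mathbb R^d$ and $S$ is a set of $k$ labels. We require vectors $\theta_0,\dots,\theta_{m-1}$ of norm at most $1$ and a *true label* $y(x)\in S$ such that, almost surely, every $j\ne y(x)$ satisfies

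$$\theta_{y(x)}\cdot x\ge\theta_j\cdot x+\rho\qquad\text{and}\qquad \Pr[j\in S\mid x]\le\gamma .$$

Thus $y(x)$ is the prediction of a softmax regression model. A *learner* receives $m,k,\gamma,\rho,d$ and independent examples $(x,S)$. It returns any classifier $f$, whose *error* is $\Pr[f(x)\neq y(x)]$ and whose *accuracy* is one minus its error. Guarantees must hold with probability $2/3$, and running time includes the time to evaluate $f$. Quasi-polynomial means $\exp((\log m)^{O(1)})$.

We will use the following consequences of (1):

$$1-\gamma=\frac{m-k}{m-1+\lambda},\qquad (m-1)\gamma=k-1+\lambda(1-\gamma),\qquad k-m\gamma=(1-\gamma)(1-\lambda). \tag{2}$$

In particular, $1-\gamma\ge1/m$ when $\lambda\le1$.

**Learning with Errors.** Fix a uniformly random secret $s\in\{-1,1\}^n$. An *LWE sample* with noise rate $\nu$ is a pair $(a,\ a\cdot s+e \bmod 1)$, with $a$ uniform in $[0,1)^n$ and $e\sim N(0,\nu^2)$. In a *null sample*, the second component is uniform and independent of $a$.

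**Assumption 4.** There is $c>0$ such that, for all large $n$, no circuit of size $2^{n^c}$ distinguishes LWE samples of noise rate $2^{-n^c}$ from null samples with advantage $1/2$.

This is LWE (Regev, 2009) with subexponential security and subexponential modulus-to-noise ratio. Micciancio (2018) and Gupte et al. (2022, Section 5) reduce the usual discrete formulation to this one. As is customary, we describe algorithms over the reals; polynomially many bits of precision suffice.

## 4 The Best Error of an Efficient Learner

### 4.1 Learning from Witnesses

**Theorem 5 (Upper bounds).** *Let $\varepsilon\in(0,1)$. There are learners with the following guarantees.*

1. *If $\lambda\le1$, error at most $\lambda+\varepsilon$ in time $\mathrm{poly}(d)\,(m/\varepsilon)^{O(\log^2(2/\rho))}$.*
2. *If $\lambda\le\lambda_*-\varepsilon$, error at most $\varepsilon$ within the same time bound.*
3. *For every $\gamma<1$, error at most $\varepsilon$ in time $\mathrm{poly}(d)\,\big(\frac{m}{\varepsilon(1-\gamma)}\big)^{O(k^5\log^2(2/\rho))}$.*

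All three follow from one principle.

**Definition 6 (Witness).** A function $g$ from candidate sets to $[-1,1]$ is a *witness* for a nonempty label set $A_g$ if $\mathbb E[g(S)\mid x]\le0$ whenever $y(x)\notin A_g$.

For example, $\mathbf 1[j\in S]-\gamma$ is a witness for $\{j\}$. The next theorem produces a classifier that no witness contradicts on average.

**Theorem 7.** *Let $\mathcal G$ be a finite family of efficiently computable witnesses with $|A_g|\le r$, and let $\eta\in(0,\frac12)$. In time $\mathrm{poly}(d,m,|\mathcal G|^r)\,(2r/\eta)^{O(r^4\log^2(2/\rho))}$ one can learn a classifier $f$ such that*

$$\mathbb E\big[g(S)\,\mathbf 1[f(x)=i]\big]\le3\eta\qquad\text{for all }g\in\mathcal G\text{ and }i\notin A_g .$$

*Proof sketch.* We fit a predictor of each witness by squared loss. Suppose that, on some region, the predictions are positive for several witnesses whose label sets have empty intersection. At each point of the region, one of these predictions is too large. Which one is determined by a few comparisons between true logits. Hence a low-degree polynomial correlates with a residual, and a kernel step lowers the loss. When no step helps, such conflicts are rare, and we predict a label common to all positive witnesses. Details are in Appendix A.

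### 4.2 Matching Lower Bounds

**Theorem 8 (Lower bounds).** *Fix $\varepsilon\in(0,1)$. Let $k=k(m)$ satisfy $\log k/\log\log m\to\infty$, and let $\lambda=\lambda(m)$. Consider instances with $d\le m$ and $\rho=m^{-21}$. Under Assumption 4, the following hold for every quasi-polynomial-time learner and all sufficiently large $m$.*

1. *If $\lambda\ge1+\varepsilon$, it cannot guarantee accuracy $m^{-1+\varepsilon}$.*
2. *If $\lambda_*+\varepsilon\le\lambda\le1$, it cannot guarantee error $\lambda-\varepsilon$.*

*When $k\ge m^{\Omega(1)}$, the same conclusions for polynomial-time learners need only that LWE is hard for polynomial-size circuits at every inverse-polynomial noise rate.*

*Proof sketch.* The true label is the cell of a fine grid containing a secret planar projection of the input. From LWE samples, we can generate the input together with this projection modulo a random lattice. We then know a short list of possible positions, and we put all their labels in $S$.

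Each forced label raises one inclusion probability to $1$. We compensate by lowering the probabilities of its neighbours. At the false positions, these changes cancel on average over the lattice. Only the depletion around the true position remains, and it amounts to one unit of excess ambiguity. This gives the threshold $\lambda=1$.

For $\lambda<1$, we add a background label of mass $1-\lambda$. Candidate sets containing it refill part of the depletion. The refill must fit into the other $k-1$ candidates, which gives the threshold $\lambda_*$. Details are in Appendix B.

### 4.3 Consequences for Loss Functions and Disjunctive Supervision

Training a polynomial-size network for polynomially many steps, with any efficiently computable loss and optimizer, is a learner in our sense. Theorem 8 therefore applies to the negative log likelihood, to the Libra loss, and to any successor. Removing initialization bias cannot by itself give a guarantee for general distractors. Relaxing the goal to DS does not help either.

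**Corollary 9.** *In the setting of Theorem 8 with $\lambda=1+\varepsilon$, no quasi-polynomial-time learner can guarantee $\Pr[f(x)\in S]\ge k/m+2m^{-1+\varepsilon}$.*

*Proof.* We have $\Pr[f(x)\in S]\le\Pr[f(x)=y(x)]+\gamma$ and $\gamma\le(k+1)/m$. ∎

A random guess achieves $k/m$, while the true softmax regression model achieves $1$.

## 5 Conclusion

We have determined how the best efficient error in PLL depends on the ambiguity degree. Several questions remain.

**Polynomial time.** Parts 1 and 2 of Theorem 5 run in polynomial time for constant margin, but only in quasi-polynomial time for inverse-polynomial margin. We do not know whether this can be improved, even for three labels. The corresponding question for intersections of two halfspaces is a long-standing open problem (see Tiegel, 2024).

**Structured distractors.** Our lower bounds are asymptotic and worst-case, so they do not predict performance on a given benchmark. They show that efficient guarantees for long candidate lists need assumptions beyond a small ambiguity degree. Finding weak sufficient assumptions remains open.

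## Appendix A. Proofs of the Upper Bounds

Write $\bar g(x)=\mathbb E[g(S)\mid x]$. Let $\ell=\lceil\log_2(2/\rho)\rceil$, $q=\lceil\log_9(4r^2/\eta)\rceil$ and

$$N(u)=\prod_{t=0}^{\ell}(1+2^tu)^{2q}.$$

Then $N\ge0$ and $N(u)+N(-u)\ge1$. For $u\in[\rho/2,1]$, some $2^tu$ lies in $[1,2]$. For that $t$ we have $|1-2^tu|\le(1+2^tu)/3$, and for every other $t$ we have $|1-2^tu|\le1+2^tu$. Hence

$$N(-u)\le9^{-q}N(u)\qquad\text{for }u\in[\rho/2,1]. \tag{3}$$

The coefficients of $N$ are nonnegative and sum to $N(1)\le2^{q(\ell+1)(\ell+2)}$. Put

$$D=4r^4q(\ell+1),\qquad \Phi(x)=\frac{(1,x,x^{\otimes2},\dots,x^{\otimes D})}{\sqrt{D+1}},\qquad W=\sqrt{D+1}\,(2N(1))^{2r^4}.$$

We have $\|\Phi(x)\|\le1$, and $\langle\Phi(x),\Phi(x')\rangle$ is computable in time $O(d+D)$. Also $W=(2r/\eta)^{O(r^4\log^2(2/\rho))}$.

Call a tuple $(g_0,\dots,g_r)\in\mathcal G^{r+1}$ a *conflict* if $\bigcap_tA_{g_t}=\emptyset$.

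**Lemma 10.** *For every conflict there are nonnegative polynomials $P_t(x)=\langle w_t,\Phi(x)\rangle$, with $\sum_t\|w_t\|\le W$, such that $Z=\sum_tP_t\ge1$ and $\sum_tP_t\bar g_t\le\eta Z/2$ almost surely.*

*Proof.* Let $U=\bigcup_tA_{g_t}$. It has at most $2r^2$ elements and at most $2r^4$ pairs. Put $u_{ab}=(\theta_a-\theta_b)\cdot x/2\in[-1,1]$. For each tournament $\sigma$ on $U$, define

$$N_\sigma(x)=\prod_{a\text{ beats }b\text{ in }\sigma}N(u_{ab}).$$

If some label beats all others in $\sigma$, choose $t(\sigma)$ so that $A_{g_{t(\sigma)}}$ omits that label. This is possible because the tuple is a conflict. Otherwise let $t(\sigma)=0$. Set $P_t=\sum_{\sigma:\,t(\sigma)=t}N_\sigma$. Then

$$Z=\prod_{\{a,b\}\subseteq U}\big(N(u_{ab})+N(-u_{ab})\big)\ge1.$$

If $\bar g_{t(\sigma)}(x)>0$, then $y=y(x)$ lies in $A_{g_{t(\sigma)}}$, so $y$ loses to some $b$ in $\sigma$. By the margin condition and (3), the tournaments in which $y$ loses to a given $b$ have total weight at most $9^{-q}Z$. Therefore $\sum_tP_t\bar g_t\le2r^29^{-q}Z\le\eta Z/2$.

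Finally, a product of at most $D$ linear forms of norm at most $1$ equals $\langle w,\Phi(x)\rangle$ for some $\|w\|\le\sqrt{D+1}$. Expanding all the $N_\sigma$ into such products gives coefficients of total absolute value at most $(2N(1))^{2r^4}$. ∎

### Proof of Theorem 7

**1. The algorithm.** We maintain predictors $F_g(x)\in[-1,1]$, initially zero. Call $g$ *active* at $x$ if $F_g(x)>\eta$. Let $f(x)$ be the least label that lies in $A_g$ for every active $g$, or $0$ if there is no such label.

The current *regions* are the sets $\{f=i\}$ and, for each conflict, the set on which all its members are active. There are at most $m+|\mathcal G|^{r+1}$ regions. Let $\tau=\eta^2/(4W|\mathcal G|^{r+1})$. In each round, draw a fresh sample and compute the empirical estimate $\hat v_{g,R}$ of

$$v_{g,R}=\mathbb E\big[(g(S)-F_g(x))\,\mathbf 1_R(x)\,\Phi(x)\big]$$

for every witness $g$ and region $R$. If all estimates have norm at most $\tau$, return $f$. Otherwise, pick one of larger norm, add $\mathbf 1_R(x)\langle\hat v_{g,R},\Phi(x)\rangle$ to $F_g(x)$, and clip the result to $[-1,1]$.

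**2. Running time.** With $n_0$ examples, $\mathbb E\|\hat v-v\|^2\le4/n_0$. Choose $n_0=\mathrm{poly}(m,|\mathcal G|^r,1/\tau)$ large enough. By Markov's inequality and a union bound, with probability $2/3$ every estimate in the first $2|\mathcal G|/\tau^2+1$ rounds is within $\tau/4$ of its mean. Assume this event.

The potential $\sum_g\mathbb E(g-F_g)^2$ is initially at most $|\mathcal G|$. Clipping cannot increase it, so each update lowers it by at least

$$2\langle v,\hat v\rangle-\|\hat v\|^2\ge\|\hat v\|^2-\tfrac\tau2\|\hat v\|\ge\tau^2/2.$$

Thus the algorithm stops within those rounds. Norms are computed through the kernel, and the predictors are evaluated at a point by replaying the updates in order. This gives the stated time.

**3. Correctness.** At termination, every $\|v_{g,R}\|\le2\tau$. On the region $R$ of a conflict, Lemma 10 gives $\sum_tP_t(F_{g_t}-\bar g_t)\ge\eta Z/2\ge\eta/2$. Integrating over $R$,

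$$\tfrac\eta2\Pr[R]\le-\sum_t\langle w_t,v_{g_t,R}\rangle\le2W\tau .$$

So the conflict regions have total probability at most $\eta$.

Suppose the active label sets at $x$ have empty intersection. Take one of them and, for each of its elements, an active set omitting that element. With repetitions if needed, this is a conflict. Hence, outside the conflict regions, $f(x)\notin A_g$ implies $F_g(x)\le\eta$.

For $i\notin A_g$ we obtain $\mathbb E[F_g\mathbf 1[f=i]]\le2\eta$. The constant coordinate of $v_{g,\{f=i\}}$ shows that replacing $F_g$ by $g$ changes this by at most $2\tau\sqrt{D+1}\le\eta$. ∎

### Proof of Theorem 5

**Part 1.** Use the witnesses $g_j=\mathbf 1[j\in S]-\gamma$, with $r=1$. By (2), $\sum_jg_j=(1-\gamma)(1-\lambda)$. Therefore

$$(1-\gamma)\Pr[f=y]\ \ge\ \mathbb E[g_{f(x)}(S)]\ \ge\ (1-\gamma)(1-\lambda)-3m^2\eta .$$

Take $\eta=\varepsilon/(3m^3)$ and use $1-\gamma\ge1/m$.

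**Part 2.** For $i\ne j$, let $g_{ij}=\mathbf 1[i\notin S]\big(\mathbf 1[j\in S]-\frac\gamma{1-\gamma}\big)$. It takes values in $[-1,1]$ because $\gamma\le k/(m+k-1)\le\frac12$. If $y(x)=i$, it vanishes. If $y(x)\notin\{i,j\}$, its conditional mean is at most $\gamma-\frac\gamma{1-\gamma}(1-\gamma)=0$. So it is a witness for $\{j\}$. Moreover,

$$\sum_{j\ne i}g_{ij}=\mathbf 1[i\notin S]\Big(k-\frac{(m-1)\gamma}{1-\gamma}\Big)=\mathbf 1[i\notin S]\,\frac{(m-1)(\lambda_*-\lambda)}{m-k}\ \ge\ \varepsilon\,\mathbf 1[i\notin S].$$

Theorem 7 gives $\varepsilon\Pr[f(x)\notin S]\le3m^2\eta$. Every classifier satisfies

$$\Pr[f(x)\notin S]\ge(1-\gamma)\Pr[f(x)\ne y(x)]. \tag{4}$$

Take $\eta=\varepsilon^2/(3m^3)$.

**Part 3.** For each $k$-set $T$, the function $\mathbf 1[S=T]$ is a witness for $T$. Theorem 7 with $r=k$ gives $\Pr[f(x)\notin S]\le3m^{k+1}\eta$. Take $\eta=\varepsilon(1-\gamma)/(3m^{k+1})$ and apply (4). ∎

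## Appendix B. Proof of the Lower Bounds

We prove Theorem 8. Steps 1–3 develop the common tools. Steps 4 and 5 construct the instances for parts 1 and 2. Step 6 turns a learner into a distinguisher. The notation of Appendix A is no longer in use.

Set $n=\lfloor k^{\varepsilon/100}\rfloor$, so that

$$n^{100}\le k<m,\qquad n\le m^{\varepsilon/100},\qquad \log m=n^{o(1)}.$$

Throughout, $m$ is large and implicit constants may depend on $\varepsilon$.

We use two elementary facts. First, for any $v\in[0,1]^m$ with sum $k$, we can sample a $k$-set containing each $j$ with probability $v_j$. To do so, tile $[0,k)$ by intervals of lengths $v_j$ and take those that meet a uniformly random translate of $\mathbb Z$ (Madow, 1949).

Second, by (2), raising the excess from $\lambda$ to $\lambda'$ raises $\gamma$ by $(1-\gamma)(\lambda'-\lambda)/(m-1+\lambda')$. For $\lambda\le1$, call a quantity *small* if it is $o((1-\gamma)/m)$. Adding a small quantity to $\gamma$ raises the excess by $o(1)$. In particular, $O(m^{-3})$ is small.

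### Step 1. The target classifier

Let $h=n^{-5}$, $\omega=n^{-10}$ and $\tau=m^{-5}$. Cut $Q=[-n^2,n^2)^2$ into $4n^{19}$ half-open *blocks* of width $\omega$ and height $h$. Cut each block into

$$w=\lfloor (m-1)/(4n^{19})\rfloor\ge m/(5n^{19})$$

equal vertical *slices*. Give each slice its own nonzero label. Leftover labels are never true. A slice has area $h\omega/w\le5n^4/m$. For $\zeta\in Q$, let $J(\zeta)$ be the set of $w$ labels of its block.

Fix $\delta\in(0,1]$, to be chosen later. The *phase* of $\zeta=(\zeta_1,\zeta_2)$ is the fractional part of $\zeta_2/h$. A point is *foreground* if its phase is below $\delta$, and *background* otherwise. Let $\operatorname{lab}(\zeta)$ be the label of its slice if it is foreground, and $0$ otherwise.

These regions are bounded by at most $2m$ horizontal and vertical lines. A point is *clear* if it is at distance at least $\tau$ from all these lines.

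For $X=(X_1,\dots,X_n)\in(\mathbb R^2)^n$, define the hidden position and the input by

$$p=\sum_ts_tX_t,\qquad x=(1,X)^{\otimes2}/n^3 .$$

The dimension is $d=(2n+1)^2\le m$. If $\|X\|\le n^{3/2}/2$, then $\|x\|\le1$ and $\|p\|\le n^2/2$.

**Lemma 11.** *For each secret $s$ there are vectors $\theta_j$ of norm at most $1$ that select $\operatorname{lab}(p)$ with margin $m^{-21}$ whenever $\|X\|\le n^{3/2}/2$ and $p$ is at distance at least $\tau/2$ from all the lines.*

*Proof.* Give label $0$ the score $0$, and leftover labels the score $-1$. If the foreground part of slice $j$ has centre $(c_j,r_j)$, give it the score

$$(\delta h/2)^2-(p_2-r_j)^2-\tfrac{\tau^2}{8}(p_1-c_j)^2 .$$

If $p$ is outside the horizontal foreground strip of slice $j$, this is at most $-\tau^2/4$. If $\operatorname{lab}(p)=j$, it is at least $\tau^2/8$. In that case, any other slice $j'$ of the same strip has $|p_1-c_{j'}|\ge|p_1-c_j|+\tau$, so its score is lower by at least $\tau^4/8$. Thus $\operatorname{lab}(p)$ always wins by at least $\tau^4/8$.

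Each score is linear in $(1,X)^{\otimes2}$, with coefficient norm at most $n^5$. After normalization, the margin is at least $\tau^4/(8n^8)\ge m^{-21}$. ∎

### Step 2. Trials

Let $\xi_1,\dots,\xi_4$ be independent, each with density $(1-|t|)_+$. We use two types of random basis:

$$\text{type I: }B=\begin{pmatrix}4+\xi_1&\xi_2\\0&h\end{pmatrix},\qquad \text{type II: }B=\begin{pmatrix}4+\xi_1&\xi_2\\ \xi_3&4+\xi_4\end{pmatrix}.$$

Both satisfy $\|B\|\le6$. For type II, also $\|Bu\|\ge2\|u\|$ for all $u$.

A *trial* of a given type draws the following independently:

- a basis $B$ of that type;
- $X\sim N(0,36nI_{2n})$, conditioned on $\|X\|\le n^{3/2}/2$;
- $e\sim N(0,(\tau/n)^2I_2)$, conditioned on $\|e\|\le\tau/2$.

With $\tilde p=p+e$, it outputs $X$ and the *comb* $\Gamma=(\tilde p+B\mathbb Z^2)\cap Q$.

Each block contains at most one comb point. In type I, all comb points have the same phase. We call $\Gamma$ clear if all its points are clear. In that case, Lemma 11 applies and $y(x)=\operatorname{lab}(p)=\operatorname{lab}(\tilde p)$.

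**Lemma 12.** *There is a $\mathrm{poly}(n)$-time procedure that turns two LWE samples of noise rate $\nu\le m^{-6}$ into a trial of either type, up to total variation distance $2^{-n}$. On null samples, it outputs a comb whose coset is uniform conditionally on $(X,B)$.*

*Proof.* Group the two samples as $a_1,\dots,a_n\in[0,1)^2$ and $t\equiv\sum_is_ia_i+e_0\pmod{\mathbb Z^2}$, where $e_0\sim N(0,\nu^2I_2)$. Draw $B$. Draw each $X_i$ from $N(0,36nI_2)$ conditioned on $B^{-1}X_i\equiv a_i \pmod{\mathbb Z^2}$. For this, it suffices to enumerate the polynomially many coset points of norm at most $n^2$.

Next, draw $e_1\sim N(0,(\tau/n)^2I_2-\nu^2BB^\top)$ and output the coset $Bt+e_1+B\mathbb Z^2$. It equals $p+e+B\mathbb Z^2$ for $e=Be_0+e_1$. This $e$ has law $N(0,(\tau/n)^2I_2)$ and is independent of $(X,B)$.

For an unconditioned Gaussian $X_i$, Poisson summation shows that the density of $B^{-1}X_i \bmod \mathbb Z^2$ differs from $1$ by at most

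$$\sum_{u\in\mathbb Z^2\setminus\{0\}}\exp\big(-72\pi^2n\|B^{-\top}u\|^2\big)\le\sum_{u\ne0}\exp(-2\pi^2n\|u\|^2)\le \exp(-n).$$

So, for every $B$, the sampled $X$ is within $n\exp(-n)$ of the Gaussian law. The truncations cost $\exp(-\Omega(n^2))$. On null samples, $t$ is uniform and independent of $(X,B,e_1)$, which gives the last claim. ∎

### Step 3. Averaging over the lattice

For foreground $\zeta$, define $D(\zeta)\in\mathbb R^m$ by

$$D_j(\zeta)=\begin{cases}1&j=\operatorname{lab}(\zeta),\\ -1/(w-1)&j\in J(\zeta)\setminus\{\operatorname{lab}(\zeta)\},\\0&\text{otherwise.}\end{cases}$$

For background $\zeta$, put $D(\zeta)=0$. The coordinates of $D(\zeta)$ sum to zero. For fixed $j$, the function $D_j$ integrates to zero along each horizontal segment across a block.

Suppose a vector has a constant value $L\in[1/w,1]$ on $J(\zeta)$, with $\zeta$ foreground. Adding $(1-L)D(\zeta)$ raises coordinate $\operatorname{lab}(\zeta)$ to $1$, keeps the other coordinates of $J(\zeta)$ in $[0,1]$, and preserves the sum.

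**Lemma 13.** *Fix $\tilde p\in Q$, let $\Gamma'=\Gamma\setminus\{\tilde p\}$, and take expectations over $B$.*

1. *For type I, $\big|\mathbb E\sum_{\zeta\in\Gamma'}D_j(\zeta)\big|=O(1/(nm))$ for every $j$.*
2. *For type II, $|\Gamma|\le9n^4$, and every bounded $\psi$ satisfies $\mathbb E\sum_{\Gamma'}|\psi|\le9n^4\int_Q|\psi|$. If $\psi$ integrates to zero on every block, then $|\mathbb E\sum_{\Gamma'}\psi|\le28h\int_Q|\psi|$.*
3. *For both types, if $\tilde p$ is clear, then $\Gamma$ is clear with probability $1-O(m^{-3})$.*

*Proof.* Let $u\in\mathbb Z^2\setminus\{0\}$ and $r=\|u\|_\infty$. The first coordinate of $Bu$ is $4u_1+u_1\xi_1+u_2\xi_2$. Its density is at most $1/r$ and is $r^{-2}$-Lipschitz, since one summand has these properties and convolution preserves them. For type II, the second coordinate satisfies the same bounds and is independent of the first.

(1) Only one value of $u_2$ places $\tilde p+Bu$ at the height of the block of $j$. Along that horizontal line, $\int D_j=0$ and $\int|D_j|\le2\omega/w$. The density varies by at most $\omega r^{-2}$ across the block. The sum of $r^{-2}$ over $u_1$ is below $5$, so the total is at most $10\omega^2/w=O(1/(nm))$.

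(2) A point of $\Gamma$ has $\|u\|\le\sqrt2n^2$, which leaves at most $9n^4$ indices. Each point of $\Gamma'$ has planar density at most $1$. This gives the first two claims. The planar density varies by at most $2hr^{-3}$ on a block, and $\sum_{u\ne0}\|u\|_\infty^{-3}<14$. This gives the third.

(3) In either type, $O(n^{14})$ indices can give points of $Q$. For type I, horizontal lines cause no failure, because all phases equal that of $\tilde p$. In all other cases, a given point comes within $\tau$ of a given line with probability at most $2\tau$. The union bound is $O(n^{14}m\tau)=O(m^{-3})$. ∎

In the next two steps, an instance is the law of $(x,S)$ in an accepted trial. To bound its ambiguity degree, we may condition on $(X,e)$, since $x$ determines $X$ and we can average over $e$ afterwards. By Lemma 13(3), once $\tilde p$ is clear, requiring a clear comb changes inclusion probabilities by $O(m^{-3})$. This is small, so we omit that requirement from the calculations.

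### Step 4. An instance with excess $1+o(1)$

Take $\delta=1$. Run a type I trial and accept it if $\Gamma$ is clear. Sample $S$ with inclusion probabilities

$$v_j=\frac km+\Big(1-\frac km\Big)\sum_{\zeta\in\Gamma}D_j(\zeta).$$

These are valid because $k/m\ge1/w$, and $y(x)\in S$ because $\tilde p\in\Gamma$. For $j\ne y(x)$ we have $D_j(\tilde p)\le0$. By Lemma 13(1), $\Pr[j\in S\mid x]$ exceeds $k/m$ by at most a small quantity. The excess is therefore at most $1+o(1)$.

### Step 5. An instance with excess below one

In part 2 of the theorem we may assume that the given excess is at least $\varepsilon$. **From now on, $\lambda$ denotes the given excess minus $\varepsilon/2$**, and $\gamma$ is defined from it by (1). Thus

$$\varepsilon/2\le\lambda\le1-\varepsilon/2,\qquad\lambda\ge\lambda_*+\varepsilon/2 .$$

Define

$$\alpha=\frac k{m-1},\quad \beta=\frac{k-1}{m-1},\quad b=\frac{(1-\gamma)(1-\lambda)}\gamma,\quad b_0=\lambda(1-\gamma),\quad \delta=\frac{\lambda\gamma}{1-\lambda+\lambda\gamma}.$$

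Then $\delta b=(1-\delta)b_0$ and $\delta=O(\gamma)$. Also $1-\alpha\le1-\beta\le2(1-\gamma)$. The condition on $\lambda_*$ is used only in the estimate

$$\frac b{k-1}\le\frac{1-\lambda}{1-\lambda_*}\cdot\frac k{k-1}\le1-\frac\varepsilon4. \tag{5}$$

Let $\mathbf 1$ be the indicator vector of the nonzero labels, and $\mathbf e_0$ that of label $0$. Let $\chi(\zeta)=b$ on the foreground and $\chi(\zeta)=-b_0$ on the background. Put

$$U(\zeta)=\chi(\zeta)\Big(\frac{\mathbf 1_{J(\zeta)}}w-\frac{\mathbf 1}{m-1}\Big).$$

The coordinates of $U(\zeta)$ sum to zero, and each $U_j$ integrates to zero on every block. Since $b+b_0\le(1-\gamma)/\gamma$, every type II comb satisfies

$$\Big|\sum_{\zeta\in\Gamma}U_j(\zeta)\Big|\le(b+b_0)\Big(\frac1w+\frac{9n^4}{m-1}\Big)\le K:=\frac{6(1-\gamma)n^{19}}{\gamma m}=o(1-\gamma). \tag{6}$$

Call a comb *crowded* if $b$ times its number of foreground points exceeds $(1-\varepsilon/4)(k-1)$. Call a phase $\varphi$ *resonant* if $r\varphi$ is within $4n^2\delta$ of an integer for some integer $1\le r\le4n^2$. The resonant phases have measure at most $32n^4\delta$.

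**The construction.** Run a type I trial with probability $1-\gamma$, and a type II trial otherwise. Reject it unless $\Gamma$ is clear. Then proceed as follows.

- *Type I, foreground comb.* Accept, with $v=\alpha\mathbf 1+(1-\alpha)\sum_\Gamma D(\zeta)$.
- *Type I, background comb.* Accept with probability $n^{-40}$ if the phase is resonant, and reject otherwise. Use $v=\mathbf e_0+\beta\mathbf 1$.
- *Type II.* Accept. Let $L=\beta\mathbf 1$ if $\Gamma$ is crowded, and $L=\beta\mathbf 1+\sum_\Gamma U(\zeta)$ otherwise. Use
$$v=\mathbf e_0+L+\sum_{\zeta\in\Gamma}\big(1-L_{\operatorname{lab}(\zeta)}\big)D(\zeta).$$

Finally, sample $S$ with inclusion probabilities $v$.

**Validity.** In each case, $v$ sums to $k$ and $v_{\operatorname{lab}(\tilde p)}=1$. For type I, $v\in[0,1]^m$ because $\alpha\in[1/w,1]$. For type II, $L$ is constant on the labels of each block, and $L_j\le\beta+K\le1$. If $\Gamma$ is not crowded, then for $j\ne0$,

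$$L_j\ge\beta-(1-\varepsilon/4)\beta-b_0/w\ge1/w,$$

because $\beta w\to\infty$. If $\Gamma$ is crowded, then $L_j=\beta\ge1/w$. So $v\in[0,1]^m$ for type II as well.

**Lemma 14.** *This instance has excess at most $\lambda+o(1)$.*

*Proof.* Fix $(X,e)$ with $\tilde p$ clear. If $\tilde p$ is foreground, the two types have weights $1-\gamma$ and $\gamma$, so label $0$ appears with probability $\gamma$. If $\tilde p$ is background, label $0$ is true. It remains to consider a nonzero label $j\ne\operatorname{lab}(\tilde p)$. For type II, (6) gives

$$v_j\le\beta+\sum_{\zeta\in\Gamma}\big(U_j+(1-\beta)D_j\big)(\zeta)+K\sum_{\zeta\in\Gamma}|D_j(\zeta)|+K\,\mathbf 1[\Gamma\text{ crowded}]. \tag{7}$$

We bound four contributions to $\mathbb Ev_j$.

*(a) The constants and the point $\tilde p$.* Suppose $\tilde p$ is background. Type I contributes $\beta\le\gamma$. Type II contributes at most $\beta+b_0/(m-1)$, which equals $\gamma$ by (2).

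Suppose $\tilde p$ is foreground. For $j\notin J(\tilde p)$, the weighted contribution is

$$(1-\gamma)\alpha+\gamma\beta-\frac{\gamma b}{m-1}=\frac{k-1+\lambda(1-\gamma)}{m-1}=\gamma .$$

For $j\in J(\tilde p)$, we must add

$$\frac{\gamma b}w-\frac{(1-\gamma)(1-\alpha)+\gamma(1-\beta)}{w-1}.$$

The second numerator equals $1-\gamma-\gamma b/(m-1)$. Since $\gamma b\le1-\gamma$, it is at least $(1-\gamma)(1-1/w)$, and the added term is at most zero. So contribution (a) is at most $\gamma$ in every case.

*(b) The other comb points.* For type I, their contribution is small by Lemma 13(1). For type II, the function $\psi=U_j+(1-\beta)D_j$ integrates to zero on every block. The mean of $|\chi|$ on a block is $2(1-\delta)b_0\le2(1-\gamma)$, so $\int_Q|\psi|=O((1-\gamma)n^4/m)$. By Lemma 13(2), the contribution is $O((1-\gamma)/(nm))$, which is small.

*(c) The term $K\sum|D_j|$.* We have $\int_Q|D_j|\le10\delta n^4/m$. By Lemma 13(2), the points of $\Gamma'$ contribute $O((1-\gamma)n^{27}/m^2)$. The point $\tilde p$ contributes only if it is foreground, in which case type II has weight $\gamma$. Its contribution is then at most $\gamma K/(w-1)=O((1-\gamma)n^{38}/m^2)$. Both are small.

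*(d) Crowded combs.* By the definition of $K$, it suffices to show that the weight of type II times $\Pr[\Gamma\text{ crowded}]$ is $o(\gamma n^{-19})$.

If crowding can occur at all, then $9n^4b\ge k/2$. Hence $\gamma\le1/b=O(n^{-96})$, and likewise $\delta=O(n^{-96})$. By (5), a crowded comb has at least two foreground points, so one lies in $\Gamma'$. By Lemma 13(2), this has probability $O(n^8\delta)$. That suffices when $\tilde p$ is foreground, where type II has weight $\gamma$. It also suffices when $\tilde p$ is background with resonant phase, where type II has weight at most $2\gamma n^{40}$.

Now let $\tilde p$ be background with nonresonant phase $\varphi$. Crowding requires foreground points with two distinct nonzero indices $u,u'$. Suppose first that $u=ru_0$ and $u'=r'u_0$, with $u_0\in\mathbb Z^2$ and integers $|r|,|r'|\le2n^2$. The two phases are $\varphi+rt$ and $\varphi+r't$ modulo $1$, for some real $t$. Then

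$$(r'-r)\varphi=r'(\varphi+rt)-r(\varphi+r't)$$

is within $4n^2\delta$ of an integer, contradicting nonresonance.

So $u$ and $u'$ are linearly independent. The two heights are then an affine image of $(\xi_3,\xi_4)$ with nonzero integer determinant, and their joint density is at most $1$. The foreground heights in $Q$ have measure $2n^2\delta$, so both points are foreground with probability at most $(2n^2\delta)^2$. Summing over pairs gives $O(n^{12}\delta^2)=o(\gamma n^{-19})$.

Altogether, every wrong label appears with probability at most $\gamma$ plus a small quantity. ∎

### Step 6. The distinguisher

Suppose a learner with running time $T$ violates part 1 or part 2 for infinitely many $m$. For every secret, the corresponding instance above satisfies the hypotheses of that part once $m$ is large.

The acceptance rules and the vectors $v$ depend only on the type and the comb. Lemma 12 therefore lets us simulate the learner's examples without knowing $s$. Each coordinate of $\tilde p$ has density at most $1$, so $\tilde p$ is clear with probability $1-O(m^{-4})$. Since $\gamma\ge1/m$, a trial is accepted with probability at least $1/(2m)$, and $T\cdot\mathrm{poly}(m)$ trials suffice with probability $1-o(1)$. We enforce these budgets on all inputs, using a default label if they are exceeded. Let $f$ be the resulting classifier.

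**The test.** Run a fresh type I trial and reject it unless $\Gamma$ is clear. Keep it with probability $1$ if the comb is foreground, and with probability $\gamma$ otherwise. Let $\pi(f)$ be the probability, among kept trials, that $f(x)\in\operatorname{lab}(\Gamma)$. With $\mathrm{poly}(m)$ trials, we can estimate $\pi(f)$ within $1/(10m)$ with probability $1-o(1)$.

**LWE samples.** A correct prediction always passes the test. In part 1, test inputs have the same law as training inputs. So a successful run of the learner gives $\pi(f)\ge m^{-1+\varepsilon}$.

In part 2, both input laws are obtained by reweighting $(X,e)$. Up to factors $1+O(m^{-3})$, both give weight $1$ to clear foreground points and weight $\gamma$ to clear background points. The training law adds at most $n^{-40}$ on resonant phases. This added mass is $O(n^{-40}n^6\delta)=o(\gamma)$, while the total mass is at least $\gamma/2$. So the two laws are $o(1)$ apart in total variation. A successful run has error at most $\lambda-\varepsilon/2$ in the notation of Step 5, and gives

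$$\pi(f)\ge1-\lambda+\varepsilon/2-o(1).$$

**Null samples.** Conditionally on $(X,B)$, the coset is uniform. The comb therefore meets a subset of $Q$ with probability at most its area divided by $\det B\ge3h$. In particular, it fails to be clear with probability $O(m^{-3})$. Its phase is uniform, so the trial is kept with probability $(1-o(1))(\delta+(1-\delta)\gamma)$.

Now fix $(X,B)$, and hence the prediction $f(x)$. If $f(x)\neq0$, the trial is kept and passed with probability at most $5\delta n^4/(3hm)$. If $f(x)=0$, this probability is at most $(1-\delta)\gamma$. Thus every classifier satisfies

$$\pi(f)\le\frac{2n^9}m\le\tfrac12m^{-1+\varepsilon}$$

in part 1, where $\delta=1$, and

$$\pi(f)\le\frac{(1-\delta)\gamma}{\delta+(1-\delta)\gamma}+o(1)=1-\lambda+o(1)$$

in part 2.

**Conclusion.** In both parts, thresholding the estimate of $\pi(f)$ distinguishes LWE samples from null samples with advantage $2/3-o(1)$. Here the total simulation error from Lemma 12 is $T\,\mathrm{poly}(m)\,2^{-n}=o(1)$. With the parameters hard-wired, the distinguisher is a circuit of size $\mathrm{poly}(T,m)=2^{n^{o(1)}}$. It works for every noise rate $\nu\le m^{-6}$, including $2^{-n^c}$, which contradicts Assumption 4.

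If $k\ge m^{\Omega(1)}$ and $T=\mathrm{poly}(m)$, then $m=\mathrm{poly}(n)$. The circuit then has polynomial size, and the noise rate $m^{-6}$ is inverse polynomial. This proves the last claim of Theorem 8. ∎
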